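# When EM Works: With Gaussian Inputs Missing Completely at Random, Only the Probit Link Always Avoids Spurious Likelihood Maxima

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary regression models with missing inputs are often fitted by the EM algorithm. The observed log-likelihood is not concave, and the classical theory guarantees only a stationary point. We determine the links for which this is enough, when the inputs are Gaussian with given mean and covariance and are missing completely at random (MCAR).

For the Probit link, the true parameter is the only stationary point of the expected log-likelihood. This holds for every dimension, covariance, intercept, signal strength and distribution of patterns, provided that each input is sometimes observed. As a consequence, EM run on any ball containing the truth converges to the maximum likelihood estimator from every starting point, with high probability. For a fixed radius and conditioning, order $d\log d$ observations suffice, and no complete case is needed.

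Conversely, every other link satisfying mild regularity conditions has spurious local maxima in some identifiable but weakly informative designs, even with infinite data. In particular, logistic EM can remain trapped with a coefficient of the wrong sign. The links that never create spurious maxima are exactly those for which the Pattern-by-Pattern strategy is well specified.

## 1. Introduction

The inputs of a classifier are rarely all recorded. With complete data, fitting a logistic or Probit model is a concave maximization problem (Pratt, 1981), and the two links give nearly the same predictions. With missing values, the unobserved inputs must be integrated out, and concavity is lost. This happens even in the simplest of the settings of Rubin (1976), where values are Missing Completely at Random (MCAR).

The standard likelihood method is the *EM algorithm* (Dempster et al., 1977), which Ibrahim (1990) applied to generalized linear models with missing inputs. The *SAEM* procedure of Jiang et al. (2020) is a stochastic version for logistic regression with Gaussian inputs. The general theory of these algorithms leads to stationary points or local maxima (Wu, 1983; Delyon et al., 1999). It does not say whether the point reached is close to the truth.

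The *Pattern-by-Pattern* (PbP) strategy avoids this difficulty by solving one concave problem per missingness pattern. It may require $2^d$ models, each trained on a small part of the data. PbP is misspecified for the logistic link (Reyero Lobo et al., 2024). Muller, Scornet and Josse (2025) showed that, when the inputs are Gaussian on each pattern, PbP is exactly specified for the Probit link, and that the logistic approximation error is at most about $0.036$. In their Gaussian MCAR experiments, SAEM is far more accurate than PbP on small samples, and they expect it to converge to the Bayes probabilities. This expectation requires the algorithm to find the right maximum. We ask for which models it must do so.

**Contributions.** We work with Gaussian inputs and an arbitrary MCAR mechanism under which each input is sometimes observed. Unless stated otherwise, the mean and covariance of the inputs are known or estimated beforehand.

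- For the Probit link, the expected observed log-likelihood has a single stationary point (Theorem 3.1). In suitable coordinates it decreases along every ray issued from the truth, at an explicit rate.
- Population EM therefore converges from every starting point when it is run on a ball containing the truth. The ball is unnecessary if complete cases have positive probability (Theorem 3.2).
- A finite-sample version holds on such a ball. The sample size is nearly linear in $d$ for a fixed radius and conditioning, and does not involve the number of patterns (Theorem 4.1).
- Every other regular link has spurious maxima in some designs (Theorem 3.3). For the logistic link, they also occur in the joint likelihood maximized by SAEM (Proposition 3.5).

Together, these results characterize the Probit link (Corollary 3.4). The small gap between the logistic and Probit links thus changes the nature of the optimization problem.

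**Outline.** Section 2 defines the observed likelihood and EM. Section 3 contains the population results and a two-dimensional illustration. Section 4 treats finite samples. All proofs are in Appendix A.

**Related work.** The guarantees we know of for EM with missing inputs are local and concern linear regression. Balakrishnan et al. (2017) assume isotropic Gaussian inputs, independent deletions at a small enough rate, a bounded signal-to-noise ratio and a starting point near the truth. Wu et al. (2016) give a related data-adaptive analysis. Global analyses exist for mixtures of two Gaussians (Xu et al., 2016; Daskalakis et al., 2017), whereas three components can produce bad local maxima (Jin et al., 2016). To our knowledge, ours is the first global guarantee for EM in a binary regression model with missing inputs.

One can also give up the likelihood. For Gaussian inputs, the covariance between the inputs and the response identifies the direction of the coefficients (Brillinger, 1982). Ray Choudhury et al. (2026) build a monotone estimating equation for logistic regression with bounded inputs and independent deletions, and cite nonconvexity as a main drawback of likelihood methods. These works do not describe the maxima of the likelihood.

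The stability of the Probit model under Gaussian marginalization is classical in the measurement error literature (Carroll et al., 1984). Küchenhoff (1995) showed that the logistic link, in contrast, identifies the variance of a Gaussian error. Our Lemma A.4 is a version of this fact for general links. The coordinates that we use are the threshold and the biserial correlations of a dichotomized Gaussian variable (Hannan and Tate, 1965). The main new ingredient is the global monotonicity inequality in these coordinates (Lemma A.2).

## 2. Problem Setting

**Missing data.** Let $X\in\mathbb R^d$ be the input and $Y\in\{0,1\}$ the response. The mask $M\in\{0,1\}^d$ has $M_j=1$ when $X_j$ is missing. We write $obs(m)=\{j:m_j=0\}$ and $p_m=\mathbb P[M=m]$. An observation is a triple $(X_{obs(M)},M,Y)$.

**Assumption 2.1 (Gaussian MCAR).** $X\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ invertible, $M$ is independent of $(X,Y)$, and $\mathbb P[M_j=0]>0$ for every $j$.

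The components of $M$ may be dependent. For instance, each observation may contain a single input.

**Assumption 2.2 (Binary regression).** $\mathbb P[Y=1\mid X]=F(\beta_0^\star+\beta^{\star\top}X)$. The link $F$ is a continuous, strictly increasing distribution function, and $|\log F|$ and $|\log(1-F)|$ grow at most polynomially.

This covers the Probit link $\Phi$, whose density we denote by $\varphi$, and the logistic, complementary log-log and Student links.

**Standardization.** Let $Z=\Sigma^{-1/2}(X-\mu)$. Write a score as $\beta_0+\beta^\top X=b_0+b^\top Z$, and let $\mathbf b=(b_0,b)$. The Euclidean norm $|\mathbf b|$ is the $L^2$ norm of the score.

Observing $X_{obs(m)}$ amounts to observing $P_mZ$, where $P_m$ is the orthogonal projection onto the span of $\{\Sigma^{1/2}e_j:j\in obs(m)\}$. Set
$$\Gamma=\sum_m p_mP_m,\qquad \kappa=\lambda_{\min}(\Gamma).$$
Equivalently, $\kappa$ is the largest number such that
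$$\sum_m p_m\big[\Sigma_{obs(m),obs(m)}^{-1}\big]\succeq\kappa\,\Sigma^{-1},\tag{1}$$
where brackets denote padding with zeros. In particular,
$$\kappa\ \ge\ \frac{\lambda_{\min}(\Sigma)}{\lambda_{\max}(\Sigma)}\,\min_j\mathbb P[M_j=0]\ >\ 0 .$$

**Observed likelihood.** Let $\xi\sim\mathcal N(0,1)$ and $G_s(t)=\mathbb E F(t+s\xi)$. On pattern $m$, the parameter $\mathbf b$ predicts the probability
$$\eta_m^{\mathbf b}=G_{|(I-P_m)b|}\big(b_0+b^\top P_mZ\big).$$
The Bayes probability is $\eta_m^{\mathbf b^\star}$. Up to a constant, the expected observed log-likelihood equals $-K$, where
$$K=\sum_m p_mk_m,\qquad k_m=\mathbb E\,\mathrm{kl}\big(\eta_m^{\mathbf b^\star},\eta_m^{\mathbf b}\big),$$
and $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws. A *spurious maximum* of the likelihood is a local minimizer of $K$ at which $K>0$.

**EM algorithm.** Let $p_{\mathbf b}(Y\mid Z)$ be the complete-data likelihood, and let
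$$Q(\mathbf b'\mid\mathbf b)=\mathbb E\Big[\mathbb E_{\mathbf b}\big[\log p_{\mathbf b'}(Y\mid Z)\,\big|\,X_{obs(M)},M,Y\big]\Big].$$
The inner expectation completes the missing inputs using the parameter $\mathbf b$. *Population EM with radius* $R\in(0,\infty]$ starts from a point of norm at most $R$ and iterates
$$\mathbf b^{t+1}\in\arg\max_{|\mathbf b'|\le R}Q(\mathbf b'\mid\mathbf b^t).$$
*Sample EM* replaces the outer expectation by an average over the data.

## 3. Convergence Properties of the EM Estimator

### 3.1. A Single Stationary Point: The Probit Model

Let $F=\Phi$, and use the coordinates
$$\theta=(\tau,\gamma)=\frac{(b_0,b)}{\sqrt{1+|b|^2}}\ \in\ \Theta_\infty=\mathbb R\times\{\gamma:|\gamma|<1\}.$$
This change of variables is a diffeomorphism. The Probit formula of Muller et al. (2025), which here is the identity $G_s(t)=\Phi(t/\sqrt{1+s^2})$, becomes
$$\eta_m^{\mathbf b}=\Phi\left(\frac{\tau+(P_m\gamma)^\top Z}{\sqrt{1-|P_m\gamma|^2}}\right).\tag{2}$$
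Deleting inputs therefore acts *linearly* on $\theta$: it replaces $\gamma$ by $P_m\gamma$.

**Theorem 3.1.** *Grant Assumptions 2.1 and 2.2 with $F=\Phi$. For every $\theta\in\Theta_\infty$, letting $\bar\tau=\max(|\tau|,|\tau^\star|)$,*
$$\big\langle\nabla_\theta K(\theta),\,\theta-\theta^\star\big\rangle\ \ge\ \frac{\varphi(\bar\tau)}{12}\Big[(\tau-\tau^\star)^2+(\gamma-\gamma^\star)^\top\Gamma(\gamma-\gamma^\star)\Big].$$
*In particular, the true parameter is the only stationary point of the expected observed log-likelihood.*

The proof is in Appendix A.1. Each $k_m$ is convex in the regression coefficients of its own pattern. These coefficients are different nonlinear functions of $\mathbf b$, so their convexity says nothing about the sum. We need a single direction that improves all the patterns at once.

By (2), the segment from $\theta$ to $\theta^\star$ projects onto a segment on every pattern. It is therefore enough to show that the divergence between two Probit models is monotone along such segments. This is the main step. The derivative along the segment is the expectation of a quantity that can take both signs, and we control it by moving the *true* parameter along suitable paths.

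The ball $\{|\mathbf b|\le R\}$ corresponds to the ellipsoid
$$\Theta_R=\{\theta:\tau^2+(1+R^2)|\gamma|^2\le R^2\}.$$
Since this set is convex, Theorem 3.1 also excludes spurious maxima on its boundary.

**Theorem 3.2.** *Grant Assumptions 2.1 and 2.2 with $F=\Phi$. For every finite $R\ge|\mathbf b^\star|$, population EM with radius $R$ converges to $\mathbf b^\star$ from every starting point. If complete cases have positive probability, the same holds with $R=\infty$.*

The proof is in Appendix A.2.

### 3.2. Every Other Link Has Spurious Maxima

We call a link *Gaussian* if it equals $\Phi$ up to location and scale. For $d\ge2$, let $\kappa\le\kappa_2$ be the two smallest eigenvalues of $\Gamma$, and let $v$ be a unit eigenvector for $\kappa$. Thus $v$ is the least observed direction. Define the mirror image of the truth by
$$\mathbf b^\circ=\big(b_0^\star,\ b^\star-2(v^\top b^\star)v\big).$$

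**Theorem 3.3.** *Let $F$ be a non-Gaussian link as in Assumption 2.2, and let $B\ge1$ and $0<r<1/B$. There is $\kappa_0>0$, depending only on $(F,B,r)$, with the following property. Grant Assumptions 2.1 and 2.2 in any dimension $d\ge2$, and suppose that*
$$\kappa\le\kappa_0,\qquad |\mathbf b^\star|\le B,\qquad \min\big\{\kappa_2,\ |v^\top b^\star|,\ |b^\star-(v^\top b^\star)v|\big\}\ge 1/B .$$
*Then the likelihood has a spurious maximum at distance less than $r$ from $\mathbf b^\circ$. For the logistic link, there is moreover a nonempty open set of starting points from which population EM with $R=\infty$ stays within distance $r$ of $\mathbf b^\circ$ forever.*

The proof is in Appendix A.3. The model is identifiable in these designs, yet the spurious maximum has the wrong sign in the direction $v$.

The hypotheses can hold at any rate of missing values. Suppose that entries are observed independently with probability $q\in(0,1)$. Take $v=(1,\dots,1)/\sqrt d$ and $\Sigma=I-(1-s)vv^\top$ with $s>0$ small. By symmetry, $\Gamma$ has one eigenvalue on $v$ and one on $v^\perp$, and its trace is $qd$.

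As $s\to0$, any proper subfamily of the vectors $\Sigma^{1/2}e_j$ tends to a linearly independent family in $v^\perp$. Hence $P_mv\to0$ for every incomplete pattern, and $v^\top\Gamma v\to q^d$. Taking $d$ large and then $s$ small gives $\kappa\le\kappa_0$ and $\kappa_2\ge q/2$.

**Corollary 3.4.** *For a link $F$ as in Assumption 2.2, the following are equivalent.*

1. *$F$ is Gaussian.*
2. *In every model satisfying Assumptions 2.1 and 2.2, the expected observed log-likelihood has no spurious maximum.*
3. *In every such model, PbP is well specified: each Bayes probability $\eta_m^{\mathbf b^\star}$ is $F$ applied to an affine function of $X_{obs(m)}$.*

### 3.3. Illustration in a 2-Dimensional Setting

Let $X\sim\mathcal N(0,I_2)$ and $\mathbb P[Y=1\mid X]=F(X_1+X_2)$. The input $X_1$ is always observed, and $X_2$ is observed with probability $q$, independently of the data.

First take $q=0$. For the Probit link, the likelihood is maximal on the curve $\beta_0=0$, $\beta_1/\sqrt{1+\beta_2^2}=1/\sqrt2$. This ridge joins the truth $(0,1,1)$ to its mirror image $(0,1,-1)$. When $q>0$, the complete cases tilt the ridge towards the truth.

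For the logistic link, the Bayes probability given $X_1$ is not exactly logistic, and its shape reveals $|\beta_2|$. The ridge breaks into two isolated peaks, and a small fraction of complete cases cannot remove the wrong one. This remains true when $\mu$ and $\Sigma$ are fitted together with the coefficients, as in SAEM.

**Proposition 3.5.** *In this example with the logistic link, for every small enough $q>0$, the expected joint log-likelihood in $(\mu,\Sigma,\beta_0,\beta)$ has a non-global local maximizer with $\beta_2<0$.*

The Probit formula of Muller et al. (2025) also holds in Gaussian Pattern Mixture Models (GPMM), where $X\mid M=m\sim\mathcal N(\mu_m,\Sigma_m)$. Theorem 3.1 does not extend that far.

**Proposition 3.6.** *There is an identifiable Probit GPMM in dimension $3$, with known $(\mu_m,\Sigma_m)$ and with $Y$ independent of $M$ given $X$, whose likelihood has a spurious maximum.*

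Both propositions are proved in Appendix A.4.

## 4. Finite Samples and the Curse of Dimensionality

We now have $n\ge2$ independent observations from the Probit model. We also allow estimates $(\hat\mu,\hat\Sigma)$, computed on separate data and treated as fixed. Let $\hat Z=\hat\Sigma^{-1/2}(X-\hat\mu)$, and measure their error by
$$\varepsilon=\max\big\{|\mathbb E\hat Z|,\ \|\mathrm{Cov}(\hat Z)-I\|_{\mathrm{op}}\big\}.$$
Known moments correspond to $\varepsilon=0$. Available-case moments give $\varepsilon\to0$ as the separate sample grows, provided that every pair of inputs is sometimes observed together.

With $\hat P_m$ the projections built from $\hat\Sigma$, the negative log-likelihood is
$$L_n(\theta)=-\frac1n\sum_{i=1}^n\log\Phi\left((2Y_i-1)\frac{\tau+\gamma^\top\hat P_{M_i}\hat Z_i}{\sqrt{1-|\hat P_{M_i}\gamma|^2}}\right).$$
Let $\mathrm{err}(\theta)$ be the $L^2$ distance between the fitted score $(\tau+\gamma^\top\hat Z)/\sqrt{1-|\gamma|^2}$ and the true score. A point $\theta$ is *stationary* for a function $L$ on a convex set $\Theta$ if $\langle\nabla L(\theta),\tilde\theta-\theta\rangle\ge0$ for all $\tilde\theta\in\Theta$.

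**Theorem 4.1.** *Grant Assumptions 2.1 and 2.2 with $F=\Phi$, and let $|\mathbf b^\star|\le R<\infty$. There are constants $C,\alpha>0$, depending only on $R$, such that if*
$$\Delta_n:=\varepsilon+\sqrt{\frac{d\log n}{n}}\ \le\ \frac{\kappa^2}{C},$$
*then the following statements hold with probability at least $1-1/n$.*

1. *$L_n$ has exactly one stationary point $\hat\theta$ on $\Theta_R$. It maximizes the likelihood on $\Theta_R$, and $\mathrm{err}(\hat\theta)\le C\Delta_n/\kappa$.*
2. *Sample EM with radius $R$, run with $(\hat\mu,\hat\Sigma)$, converges to $\hat\theta$ from every starting point.*
3. *From every starting point, projected gradient descent for $L_n$ on $\Theta_R$ with step $\alpha$ satisfies $\mathrm{err}(\theta^t)\le Ce^{-\kappa t/C}+C\Delta_n/\kappa$ for all $t$.*

The proof is in Appendix A.5. The third algorithm is projected gradient EM in the coordinates $\theta$.

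With known moments, Jensen's inequality bounds the mean squared distance between the fitted and Bayes probabilities by $\mathrm{err}(\hat\theta)^2$. This is of order $d\log n/(\kappa^2n)$. If $\Sigma$ is well conditioned and each input is observed with probability bounded below, $\kappa$ is bounded below. The guarantee then applies with $n$ of order $d\log d$, even if no pattern appears twice in the sample.

## 5. Conclusion

For Gaussian MCAR inputs with given moments, the link that makes PbP exact is also the only one that never creates spurious maxima. With the Probit link, one can share information across all patterns and still guarantee that EM finds the maximum likelihood estimator on a ball containing the truth. With the logistic link, the starting point can matter even with infinite data.

Our counterexamples require a poorly observed direction, and the threshold $\kappa_0$ is not explicit. They do not show that logistic EM fails often in practice. For the Probit link, two questions remain open: values Missing at Random, and the joint likelihood in the coefficients and the input moments.

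## References

Balakrishnan, S., Wainwright, M. J., and Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 45.

Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*.

Carroll, R. J., Spiegelman, C. H., Lan, K. K. G., Bailey, K. T., and Abbott, R. D. (1984). On errors-in-variables for binary regression models. *Biometrika*, 71.

Daskalakis, C., Tzamos, C., and Zampetakis, M. (2017). Ten steps of EM suffice for mixtures of two Gaussians. *COLT*.

Delyon, B., Lavielle, M., and Moulines, E. (1999). Convergence of a stochastic approximation version of the EM algorithm. *Annals of Statistics*, 27.

Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*, 39.

Hannan, J. F. and Tate, R. F. (1965). Estimation of the parameters for a multivariate normal distribution when one variable is dichotomized. *Biometrika*, 52.

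Ibrahim, J. G. (1990). Incomplete data in generalized linear models. *JASA*, 85.

Jiang, W., Josse, J., Lavielle, M., and the TraumaBase Group (2020). Logistic regression with missing covariates: Parameter estimation, model selection and prediction within a joint-modeling framework. *Computational Statistics & Data Analysis*, 145.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J., and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. *NeurIPS*.

Küchenhoff, H. (1995). The identification of logistic regression models with errors in the variables. *Statistical Papers*, 36.

Mei, S., Bai, Y., and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46.

Muller, C., Scornet, E., and Josse, J. (2025). When Pattern-by-Pattern works: Theoretical and empirical insights for logistic models with missing values. arXiv:2507.13024.

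Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika*, 41.

Pratt, J. W. (1981). Concavity of the log likelihood. *JASA*, 76.

Ray Choudhury, J., Verchand, K. A., Samworth, R. J., and Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

Reyero Lobo, A., Ayme, A., Boyer, C., and Scornet, E. (2024). A primer on linear classification with missing data. arXiv:2405.09196.

Rubin, D. B. (1976). Inference and missing data. *Biometrika*, 63.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics*, 24.

Wu, C., Yang, C., Zhao, H., and Zhu, J. (2016). On the convergence of the EM algorithm: A data-adaptive analysis. arXiv:1611.00519.

Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. *Annals of Statistics*, 11.

Xu, J., Hsu, D., and Maleki, A. (2016). Global analysis of Expectation Maximization for mixtures of two Gaussians. *NeurIPS*.

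## A. Proofs

Let $\lambda(u)=\varphi(u)/\Phi(-u)$ be the Gaussian hazard function. It satisfies $\lambda(u)>\max(u,0)$ and $\lambda'=\lambda(\lambda-u)$. Sampford (1953) proved that $0<\lambda'<1$ and $\lambda''>0$ on $\mathbb R$. Define
$$w(u)=\frac{\varphi(u)}{\Phi(u)\Phi(-u)}=\lambda(u)+\lambda(-u),\qquad w_0=w(0)=\sqrt{8/\pi}\approx1.596 .$$
Then $w$ is even and convex, $|w'|<1$, and $w(u)\ge\max(w_0,|u|)$. Moreover,
$$\partial_u\,\mathrm{kl}\big(p,\Phi(u)\big)=w(u)\big(\Phi(u)-p\big).\tag{3}$$
The integrands below have polynomial growth in Gaussian variables, which justifies differentiation under the expectation and integration by parts.

**Lemma A.1.** *For $\nu\in\mathbb R$ and $s\ge0$, let*
$$W_0=\mathbb E\,w(\nu+s\xi),\qquad W_1=\mathbb E\,w'(\nu+s\xi),\qquad W_2=\mathbb E\,[\xi^2w(\nu+s\xi)].$$
*Then*
$$W_2\ge W_0\ge w_0,\qquad W_2\ge w_0s,\qquad 0\le\nu W_1\le W_0,\qquad |W_1|\le\min\big(1,\tfrac32|\nu|\big).$$

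*Proof.* Clearly $W_0\ge\max(w_0,|\nu|)$ and $|W_1|\le1$, so $\nu W_1\le W_0$. Integration by parts gives $W_2-W_0=s^2\,\mathbb Ew''(\nu+s\xi)\ge0$. By symmetry of $\xi$,
$$W_2\ge\mathbb E[\xi^2|\nu+s\xi|]\ge s\,\mathbb E|\xi|^3=w_0s .$$

For $u\ge0$, the bound $\lambda'<1$ and the convexity of $\lambda$ give
$$\frac{w'(u)}{w(u)}=\lambda(u)-\lambda(-u)-u\le\lambda(0)-\lambda(-u)\le\lambda'(0)u=\frac{2u}{\pi}.$$
Hence $w'(u)\le\frac2\pi(w_0+\frac23)u\le\frac32u$ for $u\le\frac23$. For $u\ge\frac23$, we have $w'(u)\le1\le\frac32u$.

Thus $w'(u)$ and $\frac32u-w'(u)$ are odd and nonnegative on $[0,\infty)$. The mean of such a function under $\mathcal N(\nu,s^2)$ is nonnegative for $\nu\ge0$ and nonpositive for $\nu\le0$. This gives $\nu W_1\ge0$ and $|W_1|\le\frac32|\nu|$. ∎

**Lemma A.2.** *Let $\tau,\tau^\star\in\mathbb R$, $g,g^\star\in(-1,1)$ and $z\sim\mathcal N(0,1)$. Set*
$$c=\sqrt{1-g^2},\qquad u=\frac{\tau+gz}{c},\qquad u^\star=\frac{\tau^\star+g^\star z}{\sqrt{1-g^{\star2}}},\qquad \ell=\tau-\tau^\star+(g-g^\star)\frac{z+g\tau}{c^2}.$$
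*Then, with $\bar\tau=\max(|\tau|,|\tau^\star|)$,*
$$D:=\mathbb E\big[w(u)\,\ell\,\big(\Phi(u)-\Phi(u^\star)\big)\big]\ \ge\ \frac{\varphi(\bar\tau)}{12}\left[(\tau-\tau^\star)^2+\frac{(g-g^\star)^2}{c^2}\right].$$

*Proof.* Replacing $z$ by $-z$ shows that $D$ is unchanged when $(g,g^\star)$ changes sign, and also when $(\tau,\tau^\star)$ changes sign. We may therefore assume that $g\ge0$ and $\tau\le\tau^\star$. Put
$$a=\tau^\star-\tau\ge0,\qquad \delta=g-g^\star,\qquad x=|\delta|/c .$$
We must show that $D\ge\varphi(\bar\tau)(a^2+x^2)/12$.

**Moving the true parameter.** Keep the function $f(z)=w(u)\ell$ fixed. For $t\in\mathbb R$ and $|h|<1$, let
$$c_h=\sqrt{1-h^2},\qquad \Lambda(t,h)=\mathbb E\left[f(z)\,\Phi\Big(\frac{t+hz}{c_h}\Big)\right].$$
Then $D=\Lambda(\tau,g)-\Lambda(\tau^\star,g^\star)$. We differentiate in the manner of Plackett (1954), using
$$\varphi(z)\,\varphi\Big(\frac{t+hz}{c_h}\Big)=\varphi(t)\,\varphi\Big(\frac{z+ht}{c_h}\Big),\qquad \partial_h\frac{t+hz}{c_h}=\frac{z+ht}{c_h^3}.$$
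This gives
$$\partial_t\Lambda=\varphi(t)\,\mathbb Ef(-ht+c_h\xi),\qquad \partial_h\Lambda=\frac{\varphi(t)}{c_h}\,\mathbb E[\xi f(-ht+c_h\xi)].$$
At $z=-ht+c_h\xi$, we have $u=\nu+s\xi$ and $\ell=\bar\ell+\delta c_h\xi/c^2$, where
$$\nu=\frac{\tau-ght}{c},\qquad s=\frac{gc_h}{c},\qquad \bar\ell=-a+\frac{\delta(g\tau-ht)}{c^2}.$$
Let $W_0,W_1,W_2$ be the quantities of Lemma A.1 at this $(\nu,s)$. Since $\mathbb E[\xi w(\nu+s\xi)]=sW_1$,
$$\partial_t\Lambda=\varphi(t)\Big[\bar\ell W_0+\frac{g\delta c_h^2}{c^3}W_1\Big],\qquad \partial_h\Lambda=\varphi(t)\Big[\frac gc\,\bar\ell W_1+\frac{\delta}{c^2}W_2\Big].\tag{4}$$
We also write
$$N=1-gh,\qquad V=W_2+\frac{g(g-h)}{N}\,\nu W_1 .$$

**Case 1: $\tau+\tau^\star\le0$.** Follow the segment $(t,h)=(\tau+ya,\ g-y\delta)$ for $y\in[0,1]$. On it $|t|\le-\tau$, so $\nu\le0$ and $W_1\le0$. Substituting $\tau=(c\nu+ghya)/N$ in $\bar\ell$ gives
$$\bar\ell=-\frac{c_h^2}{N}\,a+\frac{y\delta^2}{cN}\,\nu .$$
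By (4), $D=\int_0^1(-a\,\partial_t\Lambda+\delta\,\partial_h\Lambda)\,dy=\int_0^1\varphi(t)J\,dy$, where
$$J=\frac{c_h^2}{N}W_0a^2-\frac{y\delta^2}{cN}\,a\nu W_0-\frac{g\delta}{c}\,c_h^2\Big(\frac1{c^2}+\frac1N\Big)aW_1+x^2V .$$
The second term is nonnegative. Also $c_h^2/N\ge1-y$, because $c_h^2-(1-y)N=y(1-hg^\star)$.

If $\delta\ge0$, the third term is nonnegative and $V\ge w_0$. Hence $J\ge w_0(1-y)(a^2+x^2)$.

If $\delta<0$, then $h\ge g$ and $N\le c^2$, so the third term is at least $-2ax\,c_h^2/N$. Lemma A.1 gives
$$V\ge W_0\Big(1+\frac{g(g-h)}N\Big)=W_0\,\frac{c_h^2+(g-h)^2}{N}\ge w_0\frac{c_h^2}{N}.$$
Hence $J\ge(c_h^2/N)\big(w_0a^2+w_0x^2-2ax\big)$.

In both situations, $J\ge(w_0-1)(1-y)(a^2+x^2)$. Since $\varphi(t)\ge\varphi(\bar\tau)$ and $(w_0-1)/2>1/12$, the claim follows.

**Case 2: $\tau+\tau^\star\ge0$.** Now $\tau^\star=\bar\tau$. Let $S=\int_\tau^{\tau^\star}\varphi(t)\,dt$. The midpoint of $[\tau,\tau^\star]$ is nonnegative, so
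$$S\ge a\varphi(\tau^\star),\qquad \int_\tau^{\tau^\star}(t-\tau)\varphi(t)\,dt\le\frac{aS}2.\tag{5}$$
We move $t$ first and $h$ second. Write $D=I_1+I_2$, with
$$I_1=\Lambda(\tau,g)-\Lambda(\tau^\star,g),\qquad I_2=\Lambda(\tau^\star,g)-\Lambda(\tau^\star,g^\star).$$
Let $j=g\delta/c^2$. On the first leg, $h=g$ and $\bar\ell=-a-j(t-\tau)$, so
$$I_1=\int_\tau^{\tau^\star}\varphi(t)\Big[\big(a+j(t-\tau)\big)W_0-jcW_1\Big]dt.\tag{6}$$
On the second leg, $t=\tau^\star$ and $h=g-y\delta$. Substituting $\tau^\star=(c\nu+a)/N$ gives
$$\bar\ell=-ar_h+\frac{y\delta^2}{cN}\,\nu,\qquad r_h=1+\frac{\delta h}{N}=\frac{1-g^\star h}{N}>0 .$$
Therefore
$$I_2=\varphi(\tau^\star)\int_0^1\Big[x^2V-\frac{g\delta}{c}\,a\,r_hW_1\Big]dy.\tag{7}$$

*Case 2a: $\delta\le0$.* Here $|\delta|\le1-g$, so $-\frac12\le j\le0$. On the first leg, $-c\nu=g^2t-\tau\le a$, and Lemma A.1 gives $cW_1\ge-\frac32a$. By (5) and (6),
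$$I_1\ge\int_\tau^{\tau^\star}\varphi(t)\Big[w_0\Big(a-\frac{t-\tau}2\Big)-\frac34a\Big]dt\ge\frac34(w_0-1)\,a^2\varphi(\tau^\star).$$
On the second leg, $h\ge0$, so $r_h\le1$. Moreover $N\ge1-g\ge|\delta|$, so $g(h-g)/N\le y$ and $V\ge(1-y)w_0$. By (7),
$$I_2\ge\varphi(\tau^\star)\Big(\frac{w_0}2x^2-ax\Big).$$
Adding the two bounds,
$$D\ge\varphi(\tau^\star)\big(0.446\,a^2-ax+0.797\,x^2\big).$$
The claim follows because $(0.446-\frac1{12})(0.797-\frac1{12})>\frac14$.

*Case 2b: $\delta>0$.* We bound $I_1$ directly. Let
$$H(u)=\frac{\Phi(-u-a/c)}{\Phi(-u)}-\frac{\Phi(u+a/c)}{\Phi(u)},$$
so that $w(u)\big(\Phi(u)-\Phi(u+a/c)\big)=\varphi(u)H(u)$. The logarithmic derivative of $\varphi(z)\varphi(u)$ in $z$ is $-(z+g\tau)/c^2$. Integrating by parts the second term of $\ell$ yields
$$I_1=a\,\mathbb E\big[w(u)\big(\Phi(u+a/c)-\Phi(u)\big)\big]+gx\,\mathbb E[\varphi(u)H'(u)].$$
The first term is at least $w_0aS$.

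The second ratio in $H$ is nonincreasing, by log-concavity of $\Phi$. Since $0<\lambda'<1$,
$$H'(u)\ge-\frac{\Phi(-u-a/c)}{\Phi(-u)}\big(\lambda(u+a/c)-\lambda(u)\big)\ge-\frac ac\,\frac{\varphi(u+a/c)}{\varphi(u)} .$$
As $\mathbb E\varphi(u+a/c)=c\,\varphi(\tau^\star)$, we obtain
$$I_1\ge\varphi(\tau^\star)\big(w_0a^2-gax\big).\tag{8}$$

For the second leg, let $g_+=\max(g^\star,0)$ and $\rho=(1-gg_+)/c^2\ge1$. Then
$$\int_0^1r_h\,dy=1+\int_{g^\star}^g\frac{h\,dh}{1-gh}\le1+\int_{g_+}^g\frac{g\,dh}{1-gh}=1+\log\rho .$$
We next check that $\int_0^1c_h\,dy\ge\frac23c\sqrt\rho$.

- If $g^\star\ge0$, then $c_h^2\ge1-gh\ge y\rho c^2$, and we integrate the square root.
- If $g^\star<0$, then $c\sqrt\rho=1$. The average of $\sqrt{1-h^2}$ over a subinterval of $[-1,1]$ containing $0$ is at least $\pi/4>\frac23$.

Since $h\le g$, we have $V\ge W_2\ge w_0\max(1,s)$. Thus $\bar V=\int_0^1V\,dy$ satisfies
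$$\bar V\ge w_0\max\big(1,\tfrac23g\sqrt\rho\big).$$
Combining (7) and (8),
$$D\ge\varphi(\tau^\star)\big[w_0a^2+\bar Vx^2-g(2+\log\rho)\,ax\big].$$
The inequality $t\le e^{t-1}$ at $t=(2+\log\rho)/4$ gives $(2+\log\rho)^2\le16\sqrt\rho/e$. Using $g\le1$ and $w_0^2=8/\pi$,
$$g^2(2+\log\rho)^2\le\frac{24\,\bar V}{e\,w_0}=\frac{3\pi}{e}\,w_0\bar V .$$
The inequality of arithmetic and geometric means now gives
$$D\ge\varphi(\tau^\star)\Big(1-\frac12\sqrt{3\pi/e}\Big)\big(w_0a^2+\bar Vx^2\big)\ge0.1\,\varphi(\tau^\star)(a^2+x^2).$$
This completes the proof. ∎

The next lemma is the usual argument for EM limit points (Wu, 1983).

**Lemma A.3.** *Let $F=\Phi$. Let $L=K$ for population EM and $L=L_n$ for sample EM, with radius $R\le\infty$. If $\{\theta\in\Theta_R:L(\theta)\le L(\theta^0)\}$ is compact, then the iterates stay in this set, and each of their limit points is stationary for $L$ on $\Theta_R$.*

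*Proof.* The conditional law of the missing inputs has a density with respect to a Gaussian law. This density is continuous in the parameter and bounded by the inverse of the observed likelihood, whose logarithm grows at most quadratically. The conditional moments thus grow at most polynomially in the observed inputs, locally uniformly in the parameter. Hence $Q$ is jointly continuous, and differentiable in its first argument.

Jensen's inequality gives, for all $\theta,\tilde\theta\in\Theta_\infty$,
$$L(\tilde\theta)-L(\theta)\le Q(\theta\mid\theta)-Q(\tilde\theta\mid\theta).$$
Equality at $\tilde\theta=\theta$ implies $\nabla_1Q(\theta\mid\theta)=-\nabla L(\theta)$. The inequality also shows that $L(\theta^t)$ is nonincreasing and that, for every $\tilde\theta\in\Theta_R$,
$$Q(\tilde\theta\mid\theta^t)-Q(\theta^t\mid\theta^t)\le L(\theta^t)-L(\theta^{t+1})\longrightarrow0 .$$
So any limit point $\bar\theta$ maximizes $Q(\cdot\mid\bar\theta)$ on the convex set $\Theta_R$. The first-order condition for this maximum is the claim. ∎

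**Lemma A.4.** *Let $F$ be a non-Gaussian link, and let $s,s^\star\ge0$. Suppose that $G_s(b_0+p^\top Z)=G_{s^\star}(b_0^\star+p^{\star\top}Z)$ almost surely, for two vectors $p,p^\star$. Then $p=p^\star$. If $p^\star\ne0$, then also $b_0=b_0^\star$ and $s=s^\star$.*

*Proof.* The functions $G_s$ are continuous and strictly increasing, and the identity holds for every value of $Z$ by continuity. If $p^\star=0$, it forces $p=0$. Otherwise, comparing level sets gives $p=\rho p^\star$ with $\rho>0$, and
$$G_s(b_0+\rho t)=G_{s^\star}(b_0^\star+t)\qquad\text{for all }t.$$
Let $U$ have distribution function $F$ and be independent of $\xi$. Then $G_s$ is the distribution function of $U+s\xi$. Hence $U+s\xi-b_0$ and $\rho(U+s^\star\xi-b_0^\star)$ have the same law.

Let $\psi$ be the logarithm of the characteristic function of $U$, defined near $0$. There,
$$\psi(t)-\psi(\rho t)=i(b_0-\rho b_0^\star)t+\tfrac12(s^2-\rho^2s^{\star2})t^2 .$$
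If $\rho=1$, the conclusion follows. If $\rho\ne1$, we sum this identity along a geometric sequence tending to $0$. Since $\psi$ is continuous and $\psi(0)=0$, it is a polynomial of degree at most two near $0$. Then $U$ has the moments of a Gaussian law and is therefore Gaussian, a contradiction. ∎

### A.1. Proof of Theorem 3.1

Fix a pattern $m$. Write $P_m\gamma=g\,e$ with $g\ge0$ and $|e|=1$. Decompose $P_m\gamma^\star=g^\star e+\zeta$ with $\zeta\perp e$, and let $z=e^\top Z$. Define $c,u,u^\star,\ell,D$ as in Lemma A.2.

By (2), the model probability is $\Phi(u)$ and the Bayes probability is $\Phi(U^\star)$, where
$$U^\star=\frac{\tau^\star+g^\star z+\zeta^\top Z}{c^\star},\qquad c^\star=\sqrt{1-|P_m\gamma^\star|^2}.$$
The derivative of the argument of $\Phi$ in (2) in the direction $\theta-\theta^\star$ is
$$\frac{\tau-\tau^\star+(g-g^\star)z-\zeta^\top Z}{c}+\frac{g(g-g^\star)}{c^2}\,u=\frac{\ell-\zeta^\top Z}{c}.$$
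By (3),
$$c\,\langle\nabla k_m,\theta-\theta^\star\rangle=\mathbb E\big[w(u)\big(\Phi(u)-\Phi(U^\star)\big)(\ell-\zeta^\top Z)\big].$$

Since $\mathbb E[\Phi(U^\star)\mid z]=\Phi(u^\star)$, the term containing $\ell$ equals $D$. The variable $\zeta^\top Z$ is centered and independent of $z$. Integration by parts shows that the other term equals
$$\mathbb E\big[w(u)\Phi(U^\star)\,\zeta^\top Z\big]=|\zeta|^2\,\frac{\mathbb E[w(u)\varphi(U^\star)]}{c^\star}\ge w_0\,\varphi(\tau^\star)|\zeta|^2,$$
where we used $\mathbb E\varphi(U^\star)=c^\star\varphi(\tau^\star)$.

We have $c\le1$ and $|P_m(\gamma-\gamma^\star)|^2=(g-g^\star)^2+|\zeta|^2$. Lemma A.2 therefore gives
$$\langle\nabla k_m,\theta-\theta^\star\rangle\ge\frac{\varphi(\bar\tau)}{12}\Big[(\tau-\tau^\star)^2+|P_m(\gamma-\gamma^\star)|^2\Big].\tag{9}$$
Averaging over $m$ proves the inequality. Since $\Gamma$ is positive definite, the gradient is nonzero at every $\theta\ne\theta^\star$. It vanishes at $\theta^\star$, which minimizes $K$. ∎

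### A.2. Proof of Theorem 3.2

For finite $R$, the set $\Theta_R$ is compact.

For $R=\infty$, we check that the divergence $k_0$ of the complete pattern tends to infinity with $|\mathbf b|$. Along any sequence with $|\mathbf b|\to\infty$, we have $|b_0+b^\top Z|\to\infty$ in probability. Both labels have positive conditional probability under the truth, so Fatou's lemma gives $k_0\to\infty$. As $p_0>0$, the sublevel sets of $K$ are compact. The same argument shows that the maximum in the M-step is attained.

In both cases, Lemma A.3 shows that every limit point $\bar\theta$ satisfies $\langle\nabla K(\bar\theta),\bar\theta-\theta^\star\rangle\le0$. By Theorem 3.1, $\bar\theta=\theta^\star$. The iterates lie in a compact set and have a single limit point, so they converge. ∎

### A.3. Proofs of Theorem 3.3 and Corollary 3.4

**Comparison on one pattern.** Let $|\mathbf b|,|\mathbf b^\star|\le B+1$. The divergence $k_m$ depends only on the intercepts, the norms $|b|$ and $|b^\star|$, and the Gram matrix of $(P_mb,P_mb^\star)$. These numbers range over a compact set that does not depend on $d$.

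The divergence is continuous on this set by dominated convergence. Indeed, Jensen's inequality and Assumption 2.2 bound $|\log G_s|$ and $|\log(1-G_s)|$ by a polynomial. Define two more continuous functions on the same set:
$$\Psi_m=|P_m(b-b^\star)|^2+|P_mb^\star|^2A,\qquad \Psi_m'=|P_m(b-b^\star)|^2+A,$$
where $A=(b_0-b_0^\star)^2+(|b|^2-|b^\star|^2)^2$.

By Lemma A.4, $k_m=0$ implies $\Psi_m=0$. Clearly, $\Psi_m'=0$ implies $k_m=0$. By compactness, for each $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $(F,B,\epsilon)$, such that
$$\Psi_m\le\epsilon+C_\epsilon k_m,\qquad k_m\le\epsilon+C_\epsilon\Psi_m'.\tag{10}$$

**A barrier around the mirror image.** Let $|\mathbf b-\mathbf b^\circ|=r$. Let $y$ be the component of $b-b^\circ$ orthogonal to $v$, which is also that of $b-b^\star$. The hypotheses give $b^{\star\top}\Gamma b^\star\ge B^{-3}$, and hence
$$\sum_mp_m\Psi_m\ge B^{-3}\big(|y|^2+A\big).$$
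Put $t=v^\top b$ and $t^\circ=v^\top b^\circ$. Then $|t+t^\circ|\ge2/B-r\ge1/B$. Since $|b^\circ|=|b^\star|$, we also have $|t^2-t^{\circ2}|\le\sqrt A+3B|y|$. Therefore
$$r^2=(b_0-b_0^\star)^2+|y|^2+(t-t^\circ)^2\le19B^4\big(|y|^2+A\big).$$
Take $\epsilon=r^2/(38B^7)$ in the first inequality of (10) and average over $m$. This gives $K\ge\epsilon/C_\epsilon$ on the whole sphere.

At the center, $A=0$ and $\sum_mp_m\Psi_m'=4(v^\top b^\star)^2\kappa$. The second inequality of (10), with $\epsilon'=\epsilon/(3C_\epsilon)$, gives
$$K(\mathbf b^\circ)\le\epsilon'+4B^2C_{\epsilon'}\kappa .$$
This is smaller than $\epsilon/C_\epsilon$ when $\kappa\le\kappa_0:=\epsilon'/(4B^2C_{\epsilon'})$.

The set $\mathcal N$ of minimizers of $K$ on the closed ball of center $\mathbf b^\circ$ and radius $r$ thus lies in the open ball. Its points are local minimizers of $K$. They are spurious: by Lemma A.4, $K=0$ implies $\Gamma(b-b^\star)=0$ and so $b=b^\star$, whereas $|b^\star-b^\circ|\ge2/B>r$.

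**Logistic EM is trapped.** For the logistic link, $Q$ is jointly continuous. Under the completed distribution, both labels have a positive density on the whole input space. Hence $Q(\cdot\mid\mathbf b)$ is strictly concave and tends to $-\infty$ at infinity, and the EM map $T$ is well defined and continuous.

At a point of $\mathcal N$, we have $\nabla_1Q(\mathbf b\mid\mathbf b)=-\nabla K(\mathbf b)=0$, so $T(\mathbf b)=\mathbf b$. Thus $T$ sends some neighborhood of $\mathcal N$ into the open ball. For small $\epsilon''>0$, this neighborhood contains the nonempty open set
$$\big\{\mathbf b:\ |\mathbf b-\mathbf b^\circ|<r,\ K(\mathbf b)<K|_{\mathcal N}+\epsilon''\big\}.$$
Since EM does not increase $K$, this set is invariant under $T$. This proves Theorem 3.3. ∎

**Proof of Corollary 3.4.** A Gaussian link reduces to $\Phi$ by an affine change of parameters. So statement 1 implies statement 2 by Theorem 3.1, and statement 3 by (2).

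Suppose that $F$ is not Gaussian, and consider the example of Section 3.3, in which $\Gamma=\mathrm{diag}(1,q)$. For small $q$, Theorem 3.3 with $B=2$ shows that statement 2 fails. Statement 3 would give $G_1(X_1)=G_0(b_0+pX_1)$ for some $(b_0,p)$, which contradicts Lemma A.4. ∎

### A.4. Proofs of Propositions 3.5 and 3.6

**Proposition 3.5.** Parametrize the fitted Gaussian law by $X_1\sim\mathcal N(\mu_1,\sigma_1^2)$ and $X_2=a_0+a_1X_1+\sigma_2\xi$. Write the fitted score as $b_0+b_1X_1+b_2\xi$, so that $b_2=\sigma_2\beta_2$. This change of parameters is a homeomorphism. By the chain rule, the divergence between the true and fitted laws of an observation is
$$K_1(\mu_1,\sigma_1)+(1-q)\,k(\mathbf b)+q\,K_2(a_0,a_1,\sigma_2,\mathbf b).$$
The three terms correspond to $X_1$, to $Y$ given $X_1$, and to $(X_2,Y)$ given $X_1$. All are continuous and nonnegative.

The term $K_1$ is coercive in $(\mu_1,\log\sigma_1)$. The term $K_2$ is at least the Gaussian divergence for $X_2$ given $X_1$, which is coercive in $(a_0,a_1,\log\sigma_2)$. The sum therefore attains its minimum on the region $|\mathbf b-(0,1,-1)|\le\frac12$.

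By Lemma A.4, $k$ vanishes only at $(0,1,\pm1)$. It is thus bounded away from zero on the boundary of the region. At $\mathbf b=(0,1,-1)$, with the true Gaussian parameters, the sum is $O(q)$. For small $q$, the minimum is attained in the interior, where $\beta_2<0$. Its value is positive because complete cases identify all the parameters. ∎

**Proposition 3.6.** Let $\mathbb P[Y=1\mid X,M]=\Phi(X_1+X_2)$, and use the following three patterns.

| Observed inputs | Probability | Law of $X$ given the pattern |
|---|---|---|
| $X_1$ | $(1-q)/2$ | $\mathcal N(0,I_3)$ |
| $X_1,X_3$ | $(1-q)/2$ | $\mathcal N(0,\mathrm{diag}(1,2,1))$ |
| all | $q$ | $\mathcal N(0,I_3)$ |

The divergences of the first two patterns both vanish exactly when
$$\beta_0=\beta_3=0,\qquad \frac{\beta_1}{\sqrt{1+\beta_2^2}}=\frac1{\sqrt2},\qquad \frac{\beta_1}{\sqrt{1+2\beta_2^2}}=\frac1{\sqrt3}.$$
The only solutions are $(0,1,\pm1,0)$. On the sphere of radius $\frac12$ around $(0,1,-1,0)$, the total divergence stays bounded away from zero as $q\to0$. At the center it is $O(q)$. For small $q>0$, the ball therefore contains a local minimizer. It is spurious because complete cases identify the coefficients. ∎

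### A.5. Proof of Theorem 4.1

We transfer (9) to the sample by uniform convergence of gradients and Hessians, following the approach of Mei et al. (2018). Throughout, $C$ denotes constants that depend only on $R$. The hypothesis on $\Delta_n$ allows us to assume that $\varepsilon\le\frac12$ and $d\log n\le n$.

**A reference model.** Write $\hat Z=\mathbb E\hat Z+\mathrm{Cov}(\hat Z)^{1/2}Z'$. The standard Gaussian vector $Z'$ is an orthogonal transform of $Z$. The true score is $b_0^\star+b'^\top Z'$ with $|b'|=|b^\star|$. Let $\theta'\in\Theta_R$ be the corresponding parameter.

Let $K'$ be the population divergence with inputs $Z'$, projections $\hat P_m$ and true parameter $\theta'$. Up to a constant, it is the expectation of $L_n$ with $Z'$ in place of $\hat Z$. The proof of (9) applies to any orthogonal projections, so on $\Theta_R$,
$$\langle\nabla K'(\theta),\theta-\theta'\rangle\ \ge\ \frac1C\sum_mp_m\Big[(\tau-\tau')^2+|\hat P_m(\gamma-\gamma')|^2\Big]\ \ge\ \frac\kappa C\,|\theta-\theta'|^2.\tag{11}$$
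For the last step, note that $(1-\varepsilon)\hat\Sigma\preceq\Sigma\preceq(1+\varepsilon)\hat\Sigma$. By (1), this implies $\sum_mp_m\hat P_m\succeq(\kappa/3)I$.

**Uniform convergence.** On $\Theta_R$, we have $1-|\hat P_m\gamma|^2\ge1/(1+R^2)$. The loss of one observation is $-\log\Phi(\pm u)$, where $u$ is an affine function of $\hat Z$. The coefficient vector of this function and its first three derivatives in $\theta$ have norm at most $C$. Given $M$, the variable $u$ and its first three derivatives in unit directions are therefore Gaussian, with means and variances bounded by $C$.

We also have $\lambda(u)\le1+|u|$, $0<\lambda'<1$ and $|\lambda''(u)|\le C(1+|u|)$. The last bound follows by differentiating $\lambda'=\lambda(\lambda-u)$. This has three consequences.

- The first two derivatives of the loss in unit directions have sub-exponential norm at most $C$.
- Its second and third derivatives in unit directions are bounded by $C(1+|\hat Z|)^4$, and their absolute values have expectation at most $C$. The same holds with $Z'$ in place of $\hat Z$, so $\nabla^2K'$ is $C$-Lipschitz on $\Theta_R$.
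- Replacing $\hat Z$ by $Z'$ changes the expected gradient and Hessian by at most $C\varepsilon$. Indeed, any unit linear form of $\hat Z-Z'$ is Gaussian with $L^2$ norm at most $2\varepsilon$, and we apply the mean value theorem and Hölder's inequality.

Apply Bernstein's inequality on an $n^{-4}$-net of $\Theta_R$ and a $\frac14$-net of the unit sphere. The logarithm of the number of pairs is at most $Cd\log n$. By Markov's inequality, the sample mean of $(1+|\hat Z_i|)^4$ is at most $Cn^3$ with probability at least $1-1/(2n)$. This extends the bound from the net to $\Theta_R$ at a cost of $C/n$. With probability at least $1-1/n$, we obtain
$$\sup_{\Theta_R}\Big(|\nabla L_n-\nabla K'|+\|\nabla^2L_n-\nabla^2K'\|_{\mathrm{op}}\Big)\le C\Delta_n.\tag{12}$$
We work on this event. Note also that $\mathrm{err}(\theta)\le C(|\theta-\theta'|+\varepsilon)$ on $\Theta_R$.

**Statements 1 and 2.** A stationary point $\theta$ satisfies $\langle\nabla L_n(\theta),\theta-\theta'\rangle\le0$. By (11) and (12), it lies in the convex set
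$$\mathcal B=\{\theta\in\Theta_R:|\theta-\theta'|\le C\Delta_n/\kappa\}.$$
Letting $\theta\to\theta'$ in (9), applied to the reference model, shows that $\nabla^2K'(\theta')\succeq(\kappa/C)I$. On $\mathcal B$, it follows that
$$\nabla^2L_n\succeq\Big(\frac\kappa C-\frac{C\Delta_n}{\kappa}\Big)I .$$
This matrix is positive definite when the constant in the hypothesis is large enough. So $L_n$ is strictly convex on $\mathcal B$ and has at most one stationary point on $\Theta_R$. A global minimizer on $\Theta_R$ exists and is stationary, which proves statement 1. Statement 2 follows from Lemma A.3 and compactness.

**Statement 3.** By (3), the Lipschitz continuity of $\Phi$ and Hölder's inequality, the gradient of the divergence of pattern $m$ in the reference model has norm at most $C(|\tau-\tau'|+|\hat P_m(\gamma-\gamma')|)$. Jensen's inequality and the first bound in (11) give
$$|\nabla K'(\theta)|^2\le C\,\langle\nabla K'(\theta),\theta-\theta'\rangle .$$
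For a small enough step $\alpha$, depending only on $R$, we deduce
$$|\theta-\alpha\nabla K'(\theta)-\theta'|^2\le|\theta-\theta'|^2-\alpha\langle\nabla K'(\theta),\theta-\theta'\rangle\le\Big(1-\frac{\alpha\kappa}C\Big)|\theta-\theta'|^2 .$$
Projection onto $\Theta_R$ does not increase the distance to $\theta'$. Together with (12), this yields
$$|\theta^{t+1}-\theta'|\le\Big(1-\frac{\alpha\kappa}{C}\Big)|\theta^t-\theta'|+\alpha C\Delta_n .$$
Iterating this inequality proves statement 3. ∎
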